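# Sharp length estimates for the shadow sequence of an iterative method for split variational inequality problems in a Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and Jiang combined a CQ-type step with an extragradient step and identified the weak limit of the iterates as the strong limit of their shadows, that is, of their projections onto the solution set $\Gamma$. We ask how far the shadows travel. If only one of the two steps is present, the first $N$ shadow steps have total length $O(N^{1/3})$ times the initial distance to $\Gamma$, for all admissible step sizes. If both are present, the worst-case order rises to $N^{1/2}$. Both orders are attained with constant step sizes by problems in $\mathbb R^4$ that depend on $N$. We also prove that the shadows have finite length for all problems with a given solution set $\Gamma$ if and only if $\Gamma$ has nonempty interior relative to its closed affine hull. As applications, we obtain the $N^{1/3}$ bound for every averaged mapping with a fixed point and for the algorithm of Censor, Gibali and Reich.

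**MSC:** 47H09; 47J25; 65J15

**Keywords:** split variational inequality; extragradient method; CQ algorithm; Fejér monotone sequence; shadow sequence; finite length

## 1 Introduction

Variational inequalities go back to Stampacchia [1] and give a common form to many problems of optimization and equilibrium. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H_1$, and let $f:C\to H_1$. We write $\mathrm{VI}(C,f)$ for the set of $x^*\in C$ such that
$$\langle f(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.$$
In 1976, Korpelevich [2] introduced the extragradient method for monotone Lipschitz $f$.

In the split feasibility problem of Censor and Elfving [3], a bounded linear operator $A:H_1\to H_2$ must send a point of $C$ into a closed convex set $Q$. Byrne [4] solved it by the CQ algorithm. Censor, Gibali and Reich [5] joined the two problems, asking for
$$x^*\in \mathrm{VI}(C,f)\quad\text{with}\quad Ax^*\in\mathrm{VI}(Q,g),\tag{1.1}$$
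and proposed the iteration
$$x_{n+1}=P_C(I-\lambda f)\big(x_n-\gamma A^*(I-P_Q(I-\lambda g))Ax_n\big).\tag{1.2}$$
In 2017, Tian and Jiang proved the following result.

**Theorem 1.1** ([6]) *Let $A\ne0$, let $f:C\to H_1$ be monotone and $k$-Lipschitz, and let $T:H_2\to H_2$ be nonexpansive. Suppose that $\Gamma=\{z\in\mathrm{VI}(C,f):Az\in\mathrm{Fix}(T)\}\neq\emptyset$. Let $x_1\in C$ and*
$$\begin{cases}y_n=P_C(x_n-\gamma_nA^*(I-T)Ax_n),\\ t_n=P_C(y_n-\lambda_nf(y_n)),\\ x_{n+1}=P_C(y_n-\lambda_nf(t_n)),\end{cases}\tag{1.3}$$
*where $\gamma_n\in[\gamma_-,\gamma_+]\subset(0,1/\|A\|^2)$ and $\lambda_n\in[\lambda_-,\lambda_+]\subset(0,1/k)$. Then $x_n\rightharpoonup z\in\Gamma$, and $P_\Gamma x_n\to z$ in norm.*

The points $p_n=P_\Gamma x_n$ form the *shadow sequence* [7]. It records how the nearest solution changes while the algorithm runs. Throughout, we put
$$d_n=\|x_n-p_n\|,\qquad s_n=\|p_{n+1}-p_n\|,\qquad L_N=\sum_{n=1}^Ns_n.$$

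Strong convergence of shadows goes back to Baillon and Brézis [8]; see also [9]. The standard proof gives
$$\sum_n s_n^2\le d_1^2,\qquad\text{hence}\qquad L_N\le d_1N^{1/2}.\tag{1.4}$$
The shadows are constant if $\Gamma$ is affine, and the iterates themselves have finite length if $\Gamma$ has an interior point; see [10] and [7, Chapter 5]. More recent work treats asymptotic directions of Fejér sequences [11] and summability of the steps of projection methods for polyhedral cones [12]. The $O(n^{-1/2})$ residual estimates for the proximal point and extragradient methods [13–15] again give only the order $N^{1/2}$ in (1.4). We know of no better order for general $\Gamma$.

In this paper, we determine the true order of $L_N$. It is $N^{1/3}$ for each of the two methods from which (1.3) is built, namely the cases $f=0$ and $T=I$. For their combination it is $N^{1/2}$. We then characterize the solution sets for which $L_N$ always stays bounded.

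## 2 Preliminaries

Let $H$ be a real Hilbert space. We denote by $N_Cx$ the normal cone to $C$ at $x$.

**Definition 2.1** Let $\Gamma\subset H$ be nonempty, closed and convex.

(i) $F$ is *$\beta$-inverse strongly monotone* ($\beta$-ism) if $\langle Fx-Fy,x-y\rangle\ge\beta\|Fx-Fy\|^2$ for all $x,y$. Equivalently, $I-2\beta F$ is nonexpansive.

(ii) $S$ is *$\alpha$-averaged*, $0<\alpha<1$, if $I-S$ is $\frac1{2\alpha}$-ism. It is *firmly nonexpansive* if this holds with $\alpha=\frac12$.

(iii) $\{x_n\}$ is *Fejér monotone* with respect to $\Gamma$ if $\|x_{n+1}-u\|\le\|x_n-u\|$ for all $n$ and all $u\in\Gamma$.

(iv) $\operatorname{ri}\Gamma$ is the interior of $\Gamma$ relative to its closed affine hull.

**Lemma 2.2** ([6, Lemma 2.3 and (3.3), (3.4), (3.8), (3.16)]) *In Theorem 1.1, $G=A^*(I-T)A$ is $\frac1{2\|A\|^2}$-ism. With $\sigma=k\lambda_+<1$ and $u\in\Gamma$,*
$$\|y_n-u\|^2\le\|x_n-u\|^2-\tfrac{1-\gamma_+\|A\|^2}{1+\gamma_+\|A\|^2}\|x_n-y_n\|^2,$$
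$$\|x_{n+1}-u\|^2\le\|y_n-u\|^2-(1-\sigma^2)\|y_n-t_n\|^2,\qquad\|x_{n+1}-t_n\|\le\sigma\|y_n-t_n\|.$$
*In particular, $\{x_n\}$ is Fejér monotone with respect to $\Gamma$.*

**Lemma 2.3** *Let $\{x_n\}$ be Fejér monotone with respect to $\Gamma$, and put $e_n=d_n^2-d_{n+1}^2$. For $m\ge n$ and $u\in\Gamma$,*
$$\|p_m-p_n\|^2\le d_n^2-d_m^2,\qquad 2\langle x_{n+1}-x_n,p_n-u\rangle\le e_n.\tag{2.1}$$

*Proof* The first inequality follows from $d_m^2+\|p_m-p_n\|^2\le\|x_m-p_n\|^2\le d_n^2$. The function
$$h_n(u)=\|x_n-u\|^2-\|x_{n+1}-u\|^2\tag{2.2}$$
is affine with gradient $2(x_{n+1}-x_n)$. It is nonnegative on $\Gamma$, and $h_n(p_n)\le e_n$. Thus $h_n(p_n)-h_n(u)\le e_n$, which is the second inequality. ∎

**Lemma 2.4** (Kirszbraun–Valentine [16]) *Every nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

Prescribing an orbit and then applying Lemma 2.4 is a well-known way to build examples [17, 18]. An arbitrary extension may have additional fixed points, which would change the shadows. The next lemma prevents this.

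**Lemma 2.5** *Let $\Gamma\subset H$ be nonempty, closed and convex, and let $\beta>0$. Let $(a_n,V_n)$ be a finite or infinite sequence in $H\times(H\setminus\{0\})$, with $\operatorname{dist}(a_n,\Gamma)\to0$ in the infinite case. Suppose that for all $n,m$ and all $u\in\Gamma$,*
$$\langle V_n-V_m,a_n-a_m\rangle\ge\beta\|V_n-V_m\|^2,\tag{2.3}$$
$$\langle V_n,a_n-u\rangle\ge6\beta\|V_n\|^2.\tag{2.4}$$
*Then there is a $\beta$-ism mapping $F:H\to H$ with $Fa_n=V_n$ for all $n$ and $F^{-1}0=\Gamma$.*

*Proof* Let $\Gamma_i=\{x:\operatorname{dist}(x,\Gamma)\le1/i\}$, and put
$$\varphi=\tfrac12\sum_{i\ge1}\varepsilon_i\operatorname{dist}^2(\cdot,\Gamma_i),\qquad\Phi=\sum_{i\ge1}\varepsilon_i(I-P_{\Gamma_i}).$$
Each $\Gamma_i$ contains all but finitely many $a_n$. So we can choose $\varepsilon_i>0$ such that $\sum\varepsilon_i\le\frac1{4\beta}$ and $\varphi(a_n)\le\beta\|V_n\|^2$ for all $n$. Then $\Phi$ is $4\beta$-ism. The Cauchy–Schwarz inequality and convexity give
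$$\varphi(w)\ge2\beta\|\Phi w\|^2,\qquad\langle\Phi w,w-a\rangle\ge\varphi(w)-\varphi(a).$$
In particular, $\Phi^{-1}0=\Gamma$.

Let $D=\{w:\langle V_n,a_n-w\rangle\ge3\beta\|V_n\|^2\ \forall n\}$. This set contains $\Gamma$. For $w\in D$,
$$\begin{aligned}\langle V_n-\Phi w,a_n-w\rangle&\ge3\beta\|V_n\|^2+\varphi(w)-\varphi(a_n)\\&\ge2\beta\|V_n\|^2+2\beta\|\Phi w\|^2\ge\beta\|V_n-\Phi w\|^2.\end{aligned}$$
Hence the rules $Fa_n=V_n$ and $F|_D=\Phi$ define a $\beta$-ism mapping. Extend it to $H$ by applying Lemma 2.4 to $I-2\beta F$.

The set $F^{-1}0$ is convex and contains $\Gamma$. If $Fw=0$, then $\langle V_n,a_n-w\rangle\ge0$ for all $n$. By (2.4), the zero $w'=\frac12(w+P_\Gamma w)$ of $F$ lies in $D$. Thus $\Phi w'=0$, and $\operatorname{dist}(w,\Gamma)=2\operatorname{dist}(w',\Gamma)=0$. ∎

We also need two geometric facts. The first is essentially contained in [19], and we include a short proof.

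**Lemma 2.6** *Let $\Gamma\subset H$ be nonempty, closed and convex, with $\operatorname{ri}\Gamma=\emptyset$.*

(i) *For $q\in\Gamma$, $\eta>0$ and a finite set $E\subset H$, there is a unit vector $\nu$ such that $\langle\nu,u-q\rangle\le\eta$ for all $u\in\Gamma$ and $|\langle\nu,g\rangle|\le\eta$ for all $g\in E$.*

(ii) *For $p\in\Gamma$ and $\varepsilon>0$, let $\ell_\varepsilon(p)$ be the supremum of $\|q-p\|$ over all $q\in\Gamma$ satisfying*
$$\langle q-p,q-u\rangle\le\varepsilon\|q-p\|,\quad\forall u\in\Gamma.\tag{2.5}$$
*Then $\ell_\varepsilon\le\varepsilon$, and $\ell_\varepsilon$ has a positive lower bound near each point of $\Gamma$.*

*Proof* (i) Assume $q=0$, and let $K=\operatorname{conv}(E\cup-E\cup\{0\})$. If the closed convex set $\Gamma+K$ misses a point of norm at most $\eta$, separation gives $\nu$.

Otherwise, let $X=\operatorname{span}\Gamma$. Each $x\in X$ with $\|x\|\le\eta$ can be written as $u+g$ with $u\in\Gamma$ and $g\in K\cap X$. The bounded finite-dimensional set $K\cap X$ lies in the span of some $u_1,\dots,u_r\in\Gamma$. Let $c$ be a relative interior point of $\operatorname{conv}\{0,u_1,\dots,u_r\}$. Then $c+\delta(K\cap X)\subset\Gamma$ for some $\delta>0$, so
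$$\frac{c+\delta x}{1+\delta}=\frac{(c+\delta g)+\delta u}{1+\delta}\in\Gamma.$$
Since $\Gamma$ is closed, it contains a ball of $\overline X$, a contradiction.

(ii) Taking $u=p$ gives $\ell_\varepsilon\le\varepsilon$. Assume that the given point is $0$, and let $K$ now be the closed cone generated by $\Gamma$. Put $\psi(x)=\sup_{u\in\Gamma}\langle x,u\rangle$. We claim that $\psi(-e)\le\varepsilon/4$ for some unit vector $e\in K$.

Suppose not. For $x\in H$, write $-x=e+m$ with $e=P_K(-x)$, so that $\langle m,\cdot\rangle\le0$ on $K$. For $g\in K$ with $\|g\|\le\varepsilon/4$,
$$\langle x,-g\rangle\le\tfrac\varepsilon4\|e\|\le\psi(-e)=\psi(x+m)\le\psi(x).$$
As $x$ is arbitrary, $-g\in\Gamma$. So $K$ is a subspace and $0\in\operatorname{ri}\Gamma$. This contradiction proves the claim.

Since $e\in K$, there is $t\in(0,\varepsilon/8]$ with $\operatorname{dist}(te,\Gamma)\le t/4$. For $p\in\Gamma$ with $\|p\|\le t/4$, put $q=P_\Gamma(p+te)$. Then $t/2\le\|q-p\|\le t$ and $\|q\|\le\varepsilon/4$. For $u\in\Gamma$, the projection inequality gives
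$$\langle q-p,q-u\rangle\le t\langle e,q-u\rangle\le t\varepsilon/2\le\varepsilon\|q-p\|.$$
Hence $\ell_\varepsilon(p)\ge t/2$. ∎

## 3 Main results

First, we show that the shadow of a Fejér sequence can keep moving quickly only if the velocity of the sequence keeps changing.

**Theorem 3.1** *Let $\{x_n\}$ be Fejér monotone with respect to a nonempty closed convex set $\Gamma$. Write $x_{n+1}=x_n+\tau_nv_n$ with $0<\tau_-\le\tau_n\le\tau_+$, and suppose that $W=\sum_nn\|v_{n+1}-v_n\|^2<\infty$. Then*
$$\sum_{n\ge1}n^{1/3}s_n^2\le\tau_+\Big(\frac{2d_1^2}{\tau_-}+6d_1\sqrt W\Big).$$

*Proof* Since $P_\Gamma$ is firmly nonexpansive, $s_n^2/\tau_+\le\langle v_n,p_{n+1}-p_n\rangle$. For $a<b$, summation by parts and (2.1) give
$$\begin{aligned}\frac1{\tau_+}\sum_{n=a}^{b-1}s_n^2&\le\langle v_b,p_b-p_a\rangle-\sum_{n=a}^{b-1}\langle v_{n+1}-v_n,p_{n+1}-p_a\rangle\\&\le\frac{e_b}{2\tau_-}+\Big(\sum_{n=a}^{b-1}e_n\Big)^{1/2}\Big((b-a)\sum_{n=a}^{b-1}\|v_{n+1}-v_n\|^2\Big)^{1/2}.\end{aligned}\tag{3.1}$$

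Fix $N=2^j$, $j\ge0$. Put $m=\lceil N^{1/3}\rceil$, $J=\lceil N/m\rceil$ and
$$E_j=\sum_{N\le n<4N}e_n,\qquad W_j=\sum_{N\le n<4N}n\|v_{n+1}-v_n\|^2.$$
For $1\le i\le J$, let $b_i$ minimize $e_n$ over $N+im\le n<N+(i+1)m$, and let $b_0=N$. These windows are disjoint and lie in $[N,4N)$. Therefore
$$\sum_{i=1}^Je_{b_i}\le E_j/m,\qquad b_i-b_{i-1}\le2m,\qquad b_J\ge2N.$$
Adding (3.1) over the pairs $(b_{i-1},b_i)$ and using the Cauchy–Schwarz inequality, we obtain
$$\frac1{\tau_+}\sum_{N\le n<2N}s_n^2\le\frac{E_j}{2m\tau_-}+\Big(\frac{2mE_jW_j}N\Big)^{1/2}\le N^{-1/3}\Big(\frac{E_j}{2\tau_-}+2\sqrt{E_jW_j}\Big).$$
Multiply by $(2N)^{1/3}$ and sum over $j$. The result follows from $\sum E_j\le2d_1^2$ and $\sum W_j\le2W$. ∎

**Theorem 3.2** *In Theorem 1.1, suppose that $f=0$ or $T=I$. Then*
$$\sum_{n\ge1}n^{1/3}s_n^2\le Kd_1^2,\tag{3.2}$$
*where $K$ depends only on $\gamma_\pm$, $\lambda_\pm$, $\|A\|$ and $k$. Consequently, $L_N\le\sqrt{3K/2}\,d_1N^{1/3}$, and $\sum s_n^q<\infty$ for every $q>3/2$.*

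*Proof* The consequences follow from (3.2) by Hölder's inequality. Below, $K_1,K_2,\dots$ depend only on the listed parameters. We use the fact that
$$\sum_{n\ge1}n(c_n-c_{n+1})\le\sum_{n\ge1}c_n\quad\text{if }c_1\ge c_2\ge\dots\ge0.\tag{3.3}$$

*Case $f=0$.* Here $x_{n+1}=P_C(x_n-\gamma_nGx_n)$. Put
$$b_n=\frac{x_n-x_{n+1}}{\gamma_n},\qquad\xi_{n+1}=b_n-Gx_n\in N_Cx_{n+1},\qquad R_{n+1}=Gx_{n+1}+\xi_{n+1}.$$
Since $R_{n+1}-b_n=Gx_{n+1}-Gx_n$ and $G$ is $\frac1{2\|A\|^2}$-ism,
$$\|R_{n+1}\|^2\le\|b_n\|^2-\Big(\frac1{\gamma_+\|A\|^2}-1\Big)\|R_{n+1}-b_n\|^2.$$
Since $R_{n+1}-b_{n+1}=\xi_{n+1}-\xi_{n+2}$ and $N_C$ is monotone, $\langle R_{n+1}-b_{n+1},b_{n+1}\rangle\ge0$. Hence
$$\|b_{n+1}\|^2\le\|R_{n+1}\|^2-\|R_{n+1}-b_{n+1}\|^2.$$
Together these give $\|b_{n+1}-b_n\|^2\le K_1(\|b_n\|^2-\|b_{n+1}\|^2)$. By Lemma 2.2, $\sum\|b_n\|^2\le K_2d_1^2$. Now apply (3.3) and Theorem 3.1 with $v_n=-b_n$.

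*Case $T=I$.* Here $y_n=x_n$. We follow the residual monotonicity argument of [15] and retain its remainder terms. Put
$$a_n=\frac{x_n-t_n}{\lambda_n}=f(x_n)+\eta_n,\qquad b_n=\frac{x_n-x_{n+1}}{\lambda_n}=f(t_n)+\xi_{n+1},$$
where $\eta_n\in N_Ct_n$ and $\xi_{n+1}\in N_Cx_{n+1}$. For $n\ge2$, put $R_n=f(x_n)+\xi_n$. The four numbers
$$\langle f(x_n)-f(x_{n+1}),b_n\rangle,\quad\langle\xi_n,a_n\rangle,\quad\langle\eta_n,b_n-a_n\rangle,\quad-\langle\xi_{n+1},b_n\rangle$$
are nonnegative. Their sum is $\langle R_n,a_n\rangle+\langle a_n,b_n-a_n\rangle-\langle R_{n+1},b_n\rangle$. Therefore
$$\|R_n\|^2-\|R_{n+1}\|^2\ge\|R_n-a_n\|^2+\|a_n-b_n\|^2-\|R_{n+1}-b_n\|^2.$$
The Lipschitz condition gives $\|R_{n+1}-b_n\|\le\sigma\|a_n-b_n\|$ for $n\ge1$. So, for $n\ge2$,
$$X_n:=\|R_n-a_n\|^2+\|a_n-b_n\|^2\le\frac{\|R_n\|^2-\|R_{n+1}\|^2}{1-\sigma^2}.$$
By Lemma 2.2, $\|a_n-b_n\|\le\|a_n\|$ and $\sum\|a_n\|^2\le K_3d_1^2$. Thus $\|R_{n+1}\|\le3\|a_n\|$, and (3.3) yields $\sum_{n\ge1}nX_{n+1}\le K_4d_1^2$. Finally,
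$$b_{n+1}-b_n=(b_{n+1}-a_{n+1})+(a_{n+1}-R_{n+1})+(R_{n+1}-b_n),$$
so $\|b_{n+1}-b_n\|^2\le3X_{n+1}+3\|a_n-b_n\|^2$. It follows that
$$\sum_nn\|b_{n+1}-b_n\|^2\le(9K_4+3K_3)d_1^2,$$
and Theorem 3.1 applies again. ∎

Next, we turn to lower bounds. Fix any $\gamma\in(0,1)$, $k>0$ and $\lambda\in(0,1/k)$, and let $\gamma_n=\gamma$, $\lambda_n=\lambda$. By a *model problem on $H$* we mean a problem in which $H_1=H_2=C=H$, $A=I$, $T$ is firmly nonexpansive, $f$ is $\frac1k$-ism, and $0\in\Gamma$. Put
$$\beta=\max\{1/\gamma,\,1/(\lambda k)\}>1.$$
If $F$ is $\beta$-ism, then $I-F/\gamma$ is firmly nonexpansive and $F/\lambda$ is $\frac1k$-ism.

**Theorem 3.3** *There is $c=c(\beta)>0$ with the following property. For every $N$ there are a model problem on $\mathbb R^4$ with $f=0$ and a point $x_1$ with $d_1\le1$ and $\|x_1\|\le2$ such that*
$$s_n\ge cN^{-2/3},\qquad1\le n\le N.$$
*In particular, $L_N\ge cN^{1/3}$. The same holds with $T=I$ in place of $f=0$.*

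*Proof* The orbit will be a thin, fast coil wound around a slow spiral. Fix $\varepsilon\in(0,1)$ such that
$$(272+16\beta)\varepsilon^2\le1,\qquad2\varepsilon+(9+54\beta)\varepsilon^2\le\tfrac14.$$
Put
$$M=\lceil N^{1/6}/\varepsilon\rceil,\quad\kappa=\tfrac14M^{-6},\quad\Omega=\varepsilon\sqrt\kappa,\quad w=M^{-2},\quad\mu=(1-\kappa)e^{i\Omega}.$$
Then $\Omega^2\le\kappa\le\Omega$ and $|1-\mu|\le2\Omega$. In $\mathbb R^4=\mathbb C^2$, let $\Gamma=\{(0,\xi):|\xi|\le w\}$. For $0\le n\le N+1$, let
$$x_n=(\zeta_n,\xi_n)=(\mu^n,\,we^{iM\Omega n}).$$
Then $\frac12\le|\zeta_n|\le1$. For $0\le n\le N$, put
$$V_n=x_n-x_{n+1}=\big((1-\mu)\zeta_n,\,(1-e^{iM\Omega})\xi_n\big),$$
so that $0<\|V_n\|\le3\Omega$.

Let $n\ne m$ and $\Delta=|\zeta_n-\zeta_m|$. We have $|e^{i\Omega n}-e^{i\Omega m}|\le2\Delta$, and hence $|\xi_n-\xi_m|\le2wM\Delta$. Therefore
$$\|V_n-V_m\|\le4\Omega\Delta,\qquad\langle V_n-V_m,x_n-x_m\rangle\ge\kappa\Delta^2.\tag{3.4}$$
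Moreover, $\Delta\ge\Omega/4$. Indeed, if $|n-m|\Omega\le\pi$, comparison of arguments gives $\Delta\ge\Omega/\pi$. Otherwise, comparison of moduli gives $\Delta\ge|n-m|\kappa/2\ge\Omega$.

We apply Lemma 2.5 to one of the following two families.

(a) The pairs $(x_n,V_n)$, $1\le n\le N$.

(b) The pairs $(x_{n+1},V_n)$, $0\le n\le N$, together with $(x_n-V_{n-1},V_n)$, $1\le n\le N$.

Take pairs $(a,V_n)$ and $(a',V_m)$ from the same family. If $n=m$, then (2.3) is trivial. Let $n\ne m$. By (3.4), consecutive vectors $V_l$ differ by at most $8\Omega^2\le32\Omega\Delta$. So in either family
$$\|(a-a')-(x_n-x_m)\|\le68\Omega\Delta.$$
Hence
$$\langle V_n-V_m,a-a'\rangle\ge(\kappa-272\Omega^2)\Delta^2\ge16\beta\Omega^2\Delta^2,$$
which gives (2.3). Since $\|a-x_n\|\le3\Omega$ and $M\Omega w^2=2\varepsilon\kappa$, for $u\in\Gamma$ we have
$$\langle V_n,a-u\rangle\ge\tfrac\kappa4-2\varepsilon\kappa-9\Omega^2\ge54\beta\Omega^2.$$
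This gives (2.4).

Let $F$ be the resulting mapping. In case (a), take $f=0$ and $T=I-F/\gamma$. In case (b), take $T=I$ and $f=F/\lambda$. In both cases the solution set is $\Gamma$, and (1.3) generates $x_1,\dots,x_{N+1}$. Since $p_n=(0,\xi_n)$,
$$s_n=2w\sin(M\Omega/2)\ge\varepsilon/(4M^4).$$
It remains to use $M\le2N^{1/6}/\varepsilon$. ∎

Now we show that Theorem 3.2 fails when both steps are present. The proof exploits the fact, observed in [14], that the extragradient mapping of an inverse strongly monotone operator need not be nonexpansive.

**Theorem 3.4** *There is $c=c(\beta)>0$ with the following property. For every $N$ there are a model problem on $\mathbb R^4$ and a point $x_1$ with $d_1=1$ and $\|x_1\|\le2$ such that*
$$s_n=cN^{-1/2},\qquad1\le n\le N.$$
*In particular, $L_N=cN^{1/2}$.*

*Proof* Let $j_1=1/(2\beta+i)$. Since $1-j_1$ is not real, there is $\tau\in\mathbb R$ such that the number $j_2$ defined by
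$$1/j_2=(1-j_1)(\tfrac12+i\tau)$$
satisfies $\operatorname{Re}(1/j_2)\ge2\beta$. Then
$$\operatorname{Re}j_l\ge2\beta|j_l|^2,\qquad|j_l|\le\tfrac1{2\beta},\qquad l=1,2.\tag{3.5}$$
The number $\omega=1-j_2(1-j_1)=(-\frac12+i\tau)/(\frac12+i\tau)$ satisfies $|\omega|=1$ and $\omega\ne1$. Put
$$\delta=\frac1{24\beta N},\qquad\rho=\Big(\frac\delta{112\beta}\Big)^{1/2},\qquad r=\Big(1-\frac1{2\beta}\Big)\rho,\qquad w=\frac\rho5.$$
In $\mathbb R^4=\mathbb C\times\mathbb R^2$, let $\Gamma=\{(\xi,0,0):|\xi|\le w\}$. With $\xi_n=w\omega^n$ and $\theta_n=1-2\delta(n-1)$, we prescribe for $1\le n\le N$
$$\begin{aligned}x_n&=(\xi_n,\ 0,\ \theta_n),&Gx_n&=(0,\ -r,\ \delta),\\y_n&=(\xi_n,\ r,\ \theta_n-\delta),&Fy_n&=(j_1\xi_n,\ \rho,\ \delta),\\t_n&=((1-j_1)\xi_n,\ r-\rho,\ \theta_n-2\delta),&Ft_n&=(j_2(1-j_1)\xi_n,\ r,\ \delta).\end{aligned}$$
Define $x_{N+1}$ by the same formula. Then $y_n=x_n-Gx_n$, $t_n=y_n-Fy_n$ and $x_{n+1}=y_n-Ft_n$.

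Condition (2.3) is trivial for $G$. For $F$ at two points $y_n,y_m$, or at two points $t_n,t_m$, it follows from (3.5). For the points $y_n,t_m$, consider the left side of (2.3) minus its right side. The third coordinate contributes $0$, and the second contributes $\rho^2/(4\beta)$. In the first coordinate, the points differ by at most $5w/2$ and the values by at most $5w/(4\beta)$. This coordinate therefore contributes at least $-5w^2/\beta=-\rho^2/(5\beta)$. So (2.3) holds.

Let $(a,V)$ be any prescribed pair and let $u\in\Gamma$. The components of $V$ and of $a-u$ in $\mathbb C\times\mathbb R$ have norm at most $2\rho$, and the last coordinate of $a$ is at least $\frac12$. Since $6\beta\delta^2\le\delta/4$ and $(4+24\beta)\rho^2\le\delta/4$,
$$\langle V,a-u\rangle\ge\tfrac\delta2-4\rho^2\ge6\beta(4\rho^2+\delta^2)\ge6\beta\|V\|^2.$$
By Lemma 2.5, $F$ and $G$ extend to $\beta$-ism mappings with zero set $\Gamma$. Take $f=F/\lambda$ and $T=I-G/\gamma$. Then $p_n=(\xi_n,0,0)$, and $s_n=w|1-\omega|=cN^{-1/2}$. ∎

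In infinite dimensions, a single problem shows that (3.2) and (1.4) are sharp.

**Corollary 3.5** *Let $\alpha=2/3$ for the class of model problems on $\ell^2$ with $f=0$, and also for the class with $T=I$. Let $\alpha=1/2$ for the class of all model problems on $\ell^2$. In each class the following hold.*

(i) *Some orbit satisfies $s_n\ge c'n^{-\alpha}(\log(n+1))^{-2/3}$ for all $n$, with $c'>0$. Thus $\sum s_n^{3/2}=\infty$ in the first two classes, and $\sum s_n^q=\infty$ for all $q\in(0,2)$ in the third.*

(ii) *For every positive sequence $\omega_n\to\infty$, some orbit satisfies $\sum\omega_nn^{2\alpha-1}s_n^2=\infty$.*

*Proof* Take the examples of Theorem 3.3 or 3.4 with $N=N_j$. Dilate the $j$th one by a factor $\varepsilon_j>0$, where $\sum\varepsilon_j^2<\infty$, and form the orthogonal sum. Since $0$ solves every summand, this is a model problem. The iteration and $P_\Gamma$ act componentwise, so
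$$s_n^2\ge c^2\sum_{j:\,N_j\ge n}\varepsilon_j^2N_j^{-2\alpha}.$$
For (i), take $N_j=2^j$ and $\varepsilon_j=j^{-2/3}$. For (ii), take $\varepsilon_j=2^{-j}$ and choose $N_j$ so large that $N_j^{-2\alpha}\sum_{n\le N_j}\omega_nn^{2\alpha-1}\ge4^j$. ∎

Finally, we fix the solution set and ask when the total length must be finite.

**Theorem 3.6** *Let $\Gamma$ be a nonempty closed convex subset of a real Hilbert space $H$. The following are equivalent.*

(i) *$\operatorname{ri}\Gamma\ne\emptyset$.*

(ii) *$\sum s_n<\infty$ for every sequence that is Fejér monotone with respect to $\Gamma$.*

(iii) *$\sum s_n<\infty$ for every sequence generated as in Theorem 1.1 with $H_1=H$ and solution set $\Gamma$.*

*If (i) fails, then for every $\gamma\in(\frac12,1)$ there is a counterexample to (iii) with $H_2=C=H$, $A=I$, $f=0$ and $\gamma_n=\gamma$.*

*Proof* (i)⇒(ii). This is the classical interior point argument [10]. Let $c+X$ be the closed affine hull of $\Gamma$, and suppose that $\Gamma$ contains its ball of radius $r$ about $c$. The function (2.2) is nonnegative on this ball, so $2r\|P_X(x_{n+1}-x_n)\|\le h_n(c)$. Since $P_\Gamma=P_\Gamma P_{c+X}$, we get $\sum s_n\le\|x_1-c\|^2/(2r)$.

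(ii)⇒(iii) follows from Lemma 2.2.

Now suppose that $\operatorname{ri}\Gamma=\emptyset$. We construct a polygonal line whose shadow has infinite length, and then turn it into an orbit.

*Step 1: an inductive construction.* Start with $w_0=\pi_0\in\Gamma$. Round $j\ge1$ will produce a length $\delta_j>0$, and we write
$$\varepsilon_j=(1+\delta_1+\dots+\delta_{j-1})^{-2}.$$
At the start of round $j$ we have $\pi_{j-1}=P_\Gamma w_{2j-2}$ and $\|w_{2j-2}-\pi_{j-1}\|\le\varepsilon_j$. For $1\le i\le2j-2$, we also have vectors $w_i,g_i$ and numbers $c_i>0$ with
$$\langle g_i,u-w_i\rangle\ge c_i,\quad\forall u\in\Gamma.\tag{3.6}$$

By Lemma 2.6(ii), choose $q_j\in\Gamma$ satisfying (2.5) for $p=\pi_{j-1}$ and $\varepsilon=\varepsilon_j$, such that
$$\delta_j:=\|q_j-\pi_{j-1}\|\ge\tfrac12\ell_{\varepsilon_j}(\pi_{j-1}).$$
Put $\rho_j=2\sqrt{\varepsilon_j\delta_j}$ and $m_j=q_j-w_{2j-2}$. Since $w_{2j-2}-\pi_{j-1}$ is normal to $\Gamma$ at $\pi_{j-1}$ and has norm at most $\varepsilon_j$,
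$$\langle m_j,q_j-u\rangle\le2\varepsilon_j\delta_j=\rho_j^2/2,\quad\forall u\in\Gamma.\tag{3.7}$$
By Lemma 2.6(i), choose a unit vector $\nu_j$ such that, for all $u\in\Gamma$,
$$\langle\nu_j,u-q_j\rangle\le\rho_j/8,\qquad|\langle\nu_j,m_j\rangle|\le\rho_j/8,\tag{3.8}$$
$$2\rho_j\langle\nu_j,u-q_l\rangle\le4^{-j}\ \ (l\le j),\qquad|\langle\nu_j,\nu_l\rangle|\le4^{-j}\ \ (l<j),\tag{3.9}$$
$$2\rho_j|\langle\nu_j,g_i\rangle|\le2^{-j}c_i\ \ (i\le2j-2).\tag{3.10}$$
Define
$$w_{2j-1}=q_j+\rho_j\nu_j,\qquad g_{2j-1}=m_j-\rho_j\nu_j.$$
By (3.7) and (3.8), inequality (3.6) holds with $c_{2j-1}=\rho_j^2/4$. In particular, $w_{2j-1}\notin\Gamma$. Put
$$\pi_j=P_\Gamma w_{2j-1},\qquad w_{2j}=\pi_j+\tau_j(w_{2j-1}-\pi_j),\qquad g_{2j}=w_{2j}-w_{2j-1},$$
where $\tau_j\in(0,1)$ is so small that $\|w_{2j}-\pi_j\|\le\varepsilon_{j+1}$. Then (3.6) holds with $c_{2j}=\tau_j(1-\tau_j)\|w_{2j-1}-\pi_j\|^2$. This completes the round.

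*Step 2: the polygonal line.* Since $\delta_j\le1$,
$$\sum_j\rho_j^2\le16\sum_j\frac{\delta_j}{(1+\delta_1+\dots+\delta_j)^2}\le16.$$
By (3.9), $\|\sum\alpha_l\nu_l\|^2\le2\sum\alpha_l^2$ for all finite sums. So the series $r_j=2\sum_{l>j}\rho_l\nu_l$ converge, and $r_j\to0$. Define
$$z_0=w_0+r_0,\qquad z_{2j-1}=w_{2j-1}+r_j,\qquad z_{2j}=w_{2j}+r_j.$$
Then $z_i-z_{i-1}=g_i\ne0$ and $\operatorname{dist}(z_i,\Gamma)\to0$. We claim that
$$\langle g_i,u-z_i\rangle\ge c_i/2\ \ (u\in\Gamma),\qquad\langle g_i,z_{i'}-z_i\rangle\ge0\ \ (i'>i).\tag{3.11}$$

Let $i\in\{2j-1,2j\}$. By (3.10), $|\langle g_i,r\rangle|\le c_i/2$ for every vector $r=\sum_{l>j}\alpha_l\rho_l\nu_l$ with $|\alpha_l|\le2$. Together with (3.6), this proves the first inequality.

Both $w_{2l-1}$ and $w_{2l}$ belong to $\Gamma+[0,1]\rho_l\nu_l$. So for $i'>2j$ we have $z_{i'}-z_i=u-w_i+r$ with some $u\in\Gamma$ and some such $r$, which gives the second inequality. The only remaining case is $z_{2j}-z_{2j-1}=(1-\tau_j)(\pi_j-w_{2j-1})$, where (3.6) applies directly.

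By (3.11), $\{z_i\}$ is Fejér monotone. In particular, it has finite diameter $\Delta$.

*Step 3: its shadow has infinite length.* For $q\in\Gamma$, firm nonexpansiveness gives $\|P_\Gamma x-q\|^2\le\sup_{u\in\Gamma}\langle x-q,u-q\rangle$. So (3.9) yields
$$\|\pi_j-q_j\|\le2^{-j},\qquad\|P_\Gamma z_{2j-1}-q_j\|\le2^{1-j}.\tag{3.12}$$
Suppose that $\sum\delta_j<\infty$. Then $\{\pi_j\}$ converges in $\Gamma$, and $\varepsilon:=\inf\varepsilon_j>0$. Since $\delta_j\ge\frac12\ell_\varepsilon(\pi_{j-1})$, Lemma 2.6(ii) bounds $\delta_j$ away from $0$, a contradiction. Hence $\sum\delta_j=\infty$, and (3.12) gives
$$\sum_j\|P_\Gamma z_{2j+1}-P_\Gamma z_{2j-1}\|=\infty.\tag{3.13}$$

*Step 4: the orbit.* Now let $\beta=\frac1{2\gamma}<1$. For integers $M_i\ge1$, assign the value $V_i=-g_i/M_i$ to the points $z_{i-1}+(m/M_i)g_i$, $0\le m<M_i$. Choose the $M_i$ successively so large that
$$\frac{c_i}{2M_i}\ge6\beta\|V_i\|^2,\qquad\|V_l\|^2-\Delta\|V_i\|\ge\beta(\|V_l\|+\|V_i\|)^2\quad(l<i).$$
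The first condition and (3.11) give (2.4).

For two points of the same segment, (2.3) is trivial. If $a$ is a chosen point of the $l$th segment and $a'$ lies on a later one, (3.11) gives $\langle V_l,a-a'\rangle\ge\|V_l\|^2$. The second condition then gives (2.3).

Lemma 2.5 provides $F$, and $T=I-F/\gamma$ is nonexpansive with $\mathrm{Fix}(T)=\Gamma$. The iteration (1.3) reads $x_{n+1}=x_n-Fx_n$. Started at $z_0$, it visits all the $z_i$ in order. By (3.13), $\sum s_n=\infty$. ∎

**Remark 3.7**

(i) In finite dimensions $\operatorname{ri}\Gamma\ne\emptyset$, so each individual shadow has finite length. This is why the problems in Theorems 3.3 and 3.4 must depend on $N$.

(ii) In Theorem 3.3, $\|x_{n+1}-x_n\|\ge\Omega/4$, so the iterates travel a distance of order $N^{1/2}$. Thus Theorem 3.2 cannot be derived from a bound on the speed of the iterates alone.

(iii) The lower bounds use general firmly nonexpansive mappings $T$. In the case $f=0$, we do not claim them for Byrne's choice $T=P_Q$.

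## 4 Application

In this section, we apply the main results to fixed point problems and to the split variational inequality problem (1.1).

**Theorem 4.1** *Let $S:H\to H$ be $\alpha$-averaged with $\Gamma=\mathrm{Fix}(S)\ne\emptyset$, and let $x_{n+1}=Sx_n$. Then*
$$\sum_{n\ge1}n^{1/3}s_n^2\le\Big(2+\frac{6\alpha}{1-\alpha}\Big)d_1^2.$$
*For every $\alpha\in(0,1)$ and every positive sequence $\omega_n\to\infty$, there is such an orbit in $\ell^2$ with $\sum\omega_nn^{1/3}s_n^2=\infty$.*

*Proof* Put $v_n=x_{n+1}-x_n$ and $\kappa=(1-\alpha)/\alpha$. Averagedness means that
$$\|Sx-Sy\|^2\le\|x-y\|^2-\kappa\|(I-S)x-(I-S)y\|^2.$$
Hence $\kappa\sum\|v_n\|^2\le d_1^2$ and $\kappa\|v_{n+1}-v_n\|^2\le\|v_n\|^2-\|v_{n+1}\|^2$. By (3.3), $W\le d_1^2/\kappa^2$, and Theorem 3.1 gives the estimate. The last assertion is Corollary 3.5(ii) with $f=0$ and $\gamma=\alpha$. ∎

The firmly nonexpansive mappings on $H$ are exactly the resolvents of maximal monotone operators [7]. So the proximal point method with a fixed parameter, applied to an operator with a zero, satisfies $\sum n^{1/3}s_n^2\le8d_1^2$, and the weight is optimal.

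Next, we compare the two algorithms for (1.1) on inverse strongly monotone data.

**Theorem 4.2** *Let $f:H_1\to H_1$ and $g:H_2\to H_2$ be $\alpha$-ism, let $A\neq0$, and let the solution set $\Gamma$ of (1.1) be nonempty.*

(i) *If $\lambda\in(0,2\alpha)$ and $\gamma\in(0,1/\|A\|^2)$, then the iteration (1.2) satisfies (3.2), with $K$ depending only on $\lambda/\alpha$ and $\gamma\|A\|^2$.*

(ii) *For every $\gamma\in(0,1)$ and $\lambda\in(0,\alpha)$, there is such a problem on $\ell^2$, with $A=I$, for which an orbit of (1.3) with $T=P_Q(I-\alpha g)$ and constant steps $\gamma,\lambda$ satisfies $\sum s_n^q=\infty$ for all $q\in(0,2)$.*

*Proof* (i) The mapping in (1.2) is a composition of two averaged mappings, with fixed point sets $\mathrm{VI}(C,f)$ and $A^{-1}\mathrm{VI}(Q,g)$. By [6, Lemmas 2.2 and 2.3, Corollary 2.9], it is averaged, with a constant depending only on the stated parameters, and its fixed point set is $\Gamma$. Apply Theorem 4.1.

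(ii) Take the problem of Corollary 3.5(i) in the third class, with $k=1/\alpha$. Put $Q=\ell^2$ and $g=(I-T)/\alpha$. ∎

## 5 Conclusion

The limit of (1.3) is described by its shadow sequence, and we have measured the motion of that sequence. Our results sharpen Theorem 1.1 and the classical estimate (1.4) in three respects.

(i) For the CQ-type step alone, for the extragradient method alone, and for averaged iterations with a fixed point, $\sum s_n^2<\infty$ improves to $\sum n^{1/3}s_n^2<\infty$. The weight is optimal in each of these classes.

(ii) For the combined method, the order in (1.4) cannot be improved, even with constant steps and inverse strongly monotone data.

(iii) A solution set forces finite length exactly when it has nonempty interior relative to its closed affine hull.
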